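# Minimax smoothing of discrete distributions under KL loss is a staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-count shape of the optimal weights $g_j$ in estimators of the form $\hat p_i\propto g_{n_i}$, for a distribution on $m$ points observed through $N$ samples, under worst-case expected KL loss. These weights have been reported to look like an add-constant rule with its first few values adjusted. We show that, as $N/m\to c$, they converge to a sequence which is not asymptotically linear, for every $0<c<\infty$. Instead they form a self-similar staircase. There are a constant $s<1$ and a closed, nowhere dense set $\Lambda=s\Lambda$ such that, to first order, the optimal rule rounds a large count up to the next point of $\Lambda$ and multiplies by $s$. The result holds both for asymptotically minimax weights and for the minimizers of Paninski's variational bound. The set $\Lambda$ is the scaling limit of the support of a least-favorable prior.

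## Introduction

The standard way to smooth a histogram is to replace each count $j$ by a weight $g_j$ and normalize. For fixed $m$ and $N\to\infty$, good weights under Kullback-Leibler (KL) loss are nearly affine. Krichevsky (*1*) found the best add-constant rule $g_j=j+\alpha$. Braess and Sauer (*2*) reached the asymptotic minimax risk by changing two weights of such a rule. Komaki (*3*) showed that an add-constant rule is second-order minimax on a slightly truncated simplex; see (*4*) for more recent work on these rules.

For bounded $N/m$, Paninski (*5*) proposed to choose all the weights by minimizing a convex upper bound on the risk. He reported that the numerical optimizers were again perturbed add-constant rules, linear beyond $j\approx10$, and left their form unanalyzed. We ask whether the optimal weights really do become linear.

They never do, and the reason is a feedback between scales. The atoms of the least-favorable prior near $st$ determine the weights near $t$. These weights determine where the risk is largest, and hence the atoms near $t$. Each such step stretches the pattern of atoms by $1/s$, while the sampling noise grows only by $1/\sqrt s$. Most of our work goes into showing that this amplification always wins, however fine the initial pattern and however close $s$ is to one.

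Discreteness of extremal priors is a familiar consequence of analyticity. For the Poisson channel with a mean constraint, Cheraghchi and Ribeiro (*6*) proved that the capacity-achieving input has infinite, locally finite support. Such arguments leave open whether the atoms are so close together that the Bayes rule is asymptotically linear. The nearest precedent we know for a staircase is Mallows' conjecture of an equally spaced least-favorable prior for a sparse normal mean, which Johnstone (*7*) verified to the accuracy of a risk expansion in the sparse limit. Here the gaps grow geometrically, and no limit in $c$ is taken.

## Upper bounds

Let $\hat p_i=g_{n_i}/\sum_kg_{n_k}$, where $n_i$ is the count in bin $i$, and put $\ell(u)=u-1-\log u$. As in (*5*), the inequality $\log x\le x-1$ bounds the risk by $N^{-1}\sum_ir_{g,N}(Np_i)$, where

$$r_{g,N}(t)=t\,E\,\ell(g_Y/t),\qquad Y\sim \mathrm{Bin}(N,t/N),\qquad r_{g,N}(0)=g_0.$$

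(Our weights are $N$ times those of (*5*).) Let $r_g$ be the same function when $Y$ has the Poisson law $P_t(j)=e^{-t}t^j/j!$, and write $E_t$ for this expectation. We study two criteria:

$$U_1(g)=\inf\{A/c+\mu:\ \mu\ge0,\ r_g(t)\le A+\mu t\text{ for all }t\ge0\},$$

$$U_2(g)=\frac1c\sup_{t\le c}r_g(t)+\sup_{t\ge c}\frac{r_g(t)}t.$$

The first will give the true minimax risk. The second, with $r_{g,N}$ and $N/m$ in place of $r_g$ and $c$, is the sparse-data bound of (*5*), which we call $U_{2,N}$.

Suppose that $0<s\le\liminf g_j/j\le\limsup g_j/j\le1$. Then $r_{g,N}\to r_g$ uniformly on bounded intervals, and

$$r_{g,N}(t)/t\le\ell(s)+o(1)\quad\text{as }t\to\infty,\text{ uniformly in }N\ge t.\tag{1}$$

This is the law of large numbers. Uniform integrability follows from the bounds $E[t/(Y+1)]\le1$ and $E(Y/t)^2\le2$.

## Lower bounds

We use the Bayes-minimax method, as in (*8*). Let $\mathcal P_1$ be the set of probability measures on $[0,\infty)$ with mean at most $c$. Let $\mathcal P_2$ consist of the sums of a probability measure on $[0,c]$ and a measure on $[c,\infty)$ with first moment at most $c$. Both sets are convex and weakly compact, and

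$$c\,U_i(g)=\sup_{\nu\in\mathcal P_i}\int r_g\,d\nu.$$

For $i=1$, the right side is concave and nondecreasing in $c$, and a supporting line supplies an optimal pair $(A,\mu)$.

**Proposition 1.** *Each $U_i$ has a unique minimizer $g$. For some $\nu\in\mathcal P_i$ it is the Bayes rule*

$$g_j=W(j+1)/W(j),\qquad W(z)=\int t^ze^{-t}d\nu(t).$$

*There are $A\ge0$ and $\mu>0$ such that*

$$D(t):=\mu+A/t-E_t\,\ell(g_Y/t)\ge0\qquad(t>c),\tag{2}$$

*with equality on $S:=\operatorname{supp}\nu\cap(c,\infty)$. If $s\in(0,1)$ solves $\ell(s)=\mu$, then*

$$(s-o(1))j\le g_j\le j+O(j^{2/3}).\tag{3}$$

*Proof.* The Bayes risk $\mathcal B(\nu)=\inf_g\int r_g\,d\nu$ is computed separately for each $j$, and the unique optimal $g_j$ is the posterior mean. The infimum is unchanged if we require $g_j=j+1$ for all large $j$. Such rules have bounded continuous risk, so $\mathcal B$ is upper semicontinuous. It therefore has a maximizer $\nu\in\mathcal P_i$, which is not concentrated at zero.

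Given $\nu'\in\mathcal P_i$, let $g^\epsilon$ be Bayes for $(1-\epsilon)\nu+\epsilon\nu'$. Maximality gives $\int r_{g^\epsilon}d\nu'\le\mathcal B(\nu)$, and Fatou's lemma gives $\int r_g\,d\nu'\le\mathcal B(\nu)$. Thus $(g,\nu)$ is a saddle point. Every minimizer of $U_i$ is Bayes for $\nu$, and so equals $g$. Complementary slackness gives (2). For $i=2$ we take $A=0$ and $\mu=\sup_{t\ge c}r_g(t)/t>0$.

The marginal masses $M_j=W(j)/j!$ are summable, and $M_{j+1}/M_j=g_j/(j+1)$. Suppose that $i=1$ and $\mu=0$, so that $r_g\le A=\mathcal B(\nu)$ everywhere. Exponential priors with growing mean have Bayes risk tending to

$$\lim_{j}\,(j+1)\big(\psi(j+2)-\log(j+1)\big)=1/2,$$

where $\psi=\Gamma'/\Gamma$. Hence $A\ge1/2$. By (*2*), the weights $\tilde g_0=1/2$, $\tilde g_1=2$, $\tilde g_j=j+3/4$ for $j\ge2$ have worst-case risk $(1+o(1))/(2N)$ when $m=2$. Fatou's lemma gives $r_{\tilde g}\le1/2$, so $\tilde g$ is Bayes for $\nu$. But then $M_j\asymp j^{-1/4}$, which is not summable. Thus $\mu>0$.

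The posterior given $j$ has variance $g_j(g_{j+1}-g_j)$. Hence $g$ is nondecreasing, and

$$\operatorname{dist}(g_j,\operatorname{supp}\nu)^2\le g_j(g_{j+1}-g_j).\tag{4}$$

Monotonicity and (2) at $t=j$ give $g_j\asymp j+1$. Taking $t=(1-\epsilon)j$ gives the lower bound in (3).

For the upper bound, let $J$ maximize $M_J$ over $J\ge j$. Then $g_j\le g_J\le J+1$, so it suffices to show that $J-j\le2J^{2/3}$ for large $j$. Otherwise $J\le g_{J-1}\le g_J\le J+1$, and $M_{J\pm2k}\le M_J$ for $k\le J^{2/3}$. Multiplying consecutive ratios and using monotonicity gives

$$\frac{(J-2k)^2}{J+1}\le g_{J-k}\le g_{J+k}\le\frac{(J+2k)^2}J.$$

By (4), some $t\in S$ is within $O(\sqrt J)$ of $J$. At this point $E_t\ell(g_Y/t)=o(1)$, contradicting $D(t)=0$. $\square$

Note that $tD(t)+t\log t$ is entire, so $D\not\equiv0$. Thus $S$ is discrete, and its points are multiple zeros of $D$. It is unbounded, since $g_j\to\infty$.

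**Proposition 2.** *Let $N,m\to\infty$ with $N/m\to c$.*

*(a) The minimax risk over all estimators tends to $\min U_1$. If weights $g^{(N)}$ attain this limit, then $g_j^{(N)}/g^{(N)}_0\to g_j/g_0$ for every $j$, where $g$ minimizes $U_1$.*

*(b) Minimizers of $U_{2,N}$ converge coordinatewise to the minimizer of $U_2$.*

*Proof.* (a) The upper bound follows from (1) and (3). For the lower bound, note that $\nu$ has mean exactly $c$, because $\mu>0$. Choose $\vec p$ so that the empirical law of the $Np_i$ tends to $\nu$. By symmetrization, we need only consider estimators which give equal probabilities to bins with equal counts.

Let $\Phi_j$ be the number of bins with count $j$, and let $Q_j$ and $\hat Q_j$ be their true and estimated total mass. As in (*9*), the loss equals

$$\sum_j\sum_{i:n_i=j}p_i\log\frac{p_i\Phi_j}{Q_j}+\sum_jQ_j\log\frac{Q_j}{\hat Q_j}.$$

Poisson approximation for pairs of bins and Chebyshev's inequality give $\Phi_j/m\to M_j$ and $Q_j\to g_jM_j/c$ in probability. Likewise the $j$th inner sum, which is nonnegative, tends to $c^{-1}\int P_t(j)\,t\log(t/g_j)\,d\nu$. These limits add up to $\mathcal B(\nu)/c=\min U_1$, which proves the lower bound. Attaining it forces the last sum to zero, so $\hat Q_j-Q_j\to0$. This identifies the ratios of the weights.

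(b) By (1) and (3), $U_{2,N}(g)\to U_2(g)$ for the minimizer $g$ of $U_2$. By Fatou's lemma, every coordinatewise limit point of minimizers of $U_{2,N}$ therefore minimizes $U_2$. $\square$

## Asymptotic analysis

Fix $c$ and either criterion, and keep the notation of Proposition 1. For a closed set $\Lambda$, write $\lceil x\rceil_\Lambda=\min\{\lambda\in\Lambda:\lambda\ge x\}$.

**Proposition 3.** *The sets $s^kS$ converge locally in $(0,\infty)$ to a nonempty closed set $\Lambda=s\Lambda$. For every $x>0$ outside $\Lambda$,*

$$s^kg_{\lfloor x/s^k\rfloor}\longrightarrow s\,\lceil x\rceil_\Lambda\qquad(k\to\infty).\tag{5}$$

**Proposition 4.** *The set $\Lambda$ is nowhere dense. Consequently*

$$s=\liminf\frac{g_j}j<\limsup\frac{g_j}j,\qquad\limsup\frac{g_{j+1}}{g_j}>1.$$

Proposition 4 is the main result. It shows that (5) holds on a dense open set, on each component of which the limit is constant. Together with Proposition 2, it shows that no add-constant rule is asymptotically minimax at any $c$, even after a bounded number of its weights are changed.

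*Proof of Proposition 3.* Take a large $t\in S$ and put $q(j)=\ell(\min(g_j/t,1))$, a nonincreasing sequence. By (3), it differs from $\ell(g_j/t)$ by $O(t^{-2/3})$ for $j\le t+t^{2/3}$, and larger $j$ contribute negligibly. The equations $D(t)=D'(t)=0$ therefore give

$$E_tq(Y)=\mu+O(t^{-2/3}),\qquad E_t[(t-Y)q(Y)]=O(1).$$

By monotonicity, the second expectation equals $E_t\big[|Y-t|\,|q(Y)-q(\lfloor t\rfloor)|\big]$. Both events $\pm(Y-t)\ge\sqrt t$ have probability bounded below. It follows that $q$ varies by $O(t^{-1/2})$ on $|j-t|\le\sqrt t$, and then that $E_t|q(Y)-q(\lfloor t\rfloor)|=O(t^{-1/2})$. Thus

$$g_j=st+O(\sqrt t)\qquad(t\in S,\ |j-t|\le\sqrt t).\tag{6}$$

Some increment $g_{j+1}-g_j$ in this range is $O(1)$. By (4), we get $\operatorname{dist}(\sqrt{st},\sqrt S)\le C$, and after enlarging $C$ this holds for all $t\in S$. Iterating gives $\operatorname{dist}(\sqrt{s^kt},\sqrt S)\le C/(1-\sqrt s)$ for all $k$.

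Let $\Lambda$ be the set of positive subsequential limits of points of $s^kS$. It is nonempty, closed and invariant, and

$$\operatorname{dist}(\sqrt x,\sqrt S)=O(1)\quad\text{uniformly in }x\in\Lambda.\tag{7}$$

Applying (7) to $x/s^k$ proves that $s^kS\to\Lambda$.

Now let $x'<x$ lie in a gap $(\lambda',\lambda)$ of $\Lambda$. Let $G'\le G$ be subsequential limits of the left side of (5) at these two points. By (3), $G'>s\lambda'$. By (6) and monotonicity, $G\le s\lambda$. Some increment of $g$ between $x'/s^k$ and $x/s^k$ is $O(1)$, so (4) shows that $\Lambda$ meets $[G',G]$. Since $(s\lambda',s\lambda)$ is a gap, $G=s\lambda$. $\square$

The rest of this section proves Proposition 4. We compare $g$ with a smooth rule for which $D$ almost vanishes. On an interval contained in $\Lambda$, we show that any discrepancy which is not exponentially small persists from scale to scale, and we exclude persistence by counting zeros. We then exclude exponentially small discrepancies.

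### A smooth comparison rule

We use the identity $E_t\psi(Y+1)=\log t+\int_t^\infty e^{-u}du/u$, which also appears in (*6*). Together with $tP_t(j)=(j+1)P_t(j+1)$, it gives

$$D(t)=\sum_jP_t(j)\,d_j+O(|e^{-t}/t|),\qquad d_j=\mu+1+\log g_j-\psi(j+1)-\frac{g_{j+1}-A}{j+1},\tag{8}$$

for $\operatorname{Re}t>0$. The $d_j$ are bounded. We measure their smallness by numbers $a_j\in[0,\infty]$, defined by

$$e^{-a_j^2/2}=\min(1,\sqrt j\,|d_j|).$$

Put $\alpha=(1/2-A)/(1-s)$. The function $\bar g(z)=s(z+\alpha)e^{\eta(z)}$ solves the recursion $d=0$ if

$$\eta(z)=\Big[\psi(z+1)-\log(z+\alpha)+\frac{s\alpha-A}{z+1}\Big]+s\,\frac{z+1+\alpha}{z+1}\big(e^{\eta(z+1)}-1\big).$$

The bracket is $O(|z|^{-2})$. On a sufficiently distant right half-plane, the right side is a contraction of a ball of analytic functions in the norm $\sup|z^2\eta(z)|$. Take its fixed point and set

$$\bar W(z)=s^z\,\Gamma(z+\alpha)\,e^{-\sum_{k\ge0}\eta(z+k)},\qquad h=\frac W{\bar W},\qquad\Delta(z)=\log\frac{h(z+1)}{h(z)}.$$

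Then $\bar W(z+1)=\bar g(z)\bar W(z)$, and $d_j=d(j)$, where

$$d(z)=\Delta(z)-\frac{\bar g(z+1)}{z+1}\big(e^{\Delta(z+1)}-1\big).\tag{9}$$

Since $|W(x+iy)|\le W(x)$, the product formula for $\Gamma$ gives

$$\frac{|h(x+iy)|}{h(x)}\le C\frac{\Gamma(x+\alpha)}{|\Gamma(x+\alpha+iy)|}\le C\exp\min\Big\{(1+o(1))\frac{y^2}{2x},\ \frac{\pi|y|}2\Big\}.\tag{10}$$

Let $R(t)$ be the distance from $\sqrt t$ to $\{\sqrt x:x\in[0,\infty)\setminus\Lambda\}$. Thus $R(t)\le\sqrt t$ and $R(t/s)=R(t)/\sqrt s$. Where $R(j)$ exceeds a fixed constant, (6), (7) and monotonicity give $g_j=sj+O(\sqrt j)$. By log-convexity of $W$, there are therefore constants $B$ and $R_0$ with

$$|(\log h)'(x)|\le B/\sqrt x\qquad\text{whenever }R(x)\ge R_0.\tag{11}$$

Let $\sigma_T$ be the law of $\sqrt T\log(t/(sT))$ under $t^Te^{-t}d\nu(t)/W(T)$, and let $\phi$ be the standard normal density. Let $\mathcal F$ be the class of functions $\delta=H'/H$ with $|\delta|\le B$ on $\mathbb R$, where

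$$H(z)=e^{-z^2/2}\int e^{z\xi}d\sigma(\xi)$$

for a probability measure $\sigma$. This class is translation invariant and compact under locally uniform convergence. If $\delta*\phi$ vanishes on an interval, then $\delta\equiv0$.

**Lemma 1.** *Let $T\to\infty$ with $R(T)^2/\log T\to\infty$. Along a subsequence, $\sigma_T$ converges to a measure $\sigma$ defining some $\delta\in\mathcal F$. Moreover, locally uniformly in real $x$,*

$$\sqrt T\,d(T+x\sqrt T)\to(1-s)\delta(x),\qquad\sqrt T\,D(T+x\sqrt T)\to(1-s)(\delta*\phi)(x).$$

*Proof.* By Stirling's formula, the moment generating function of $\sigma_T$ is $(1+o(1))e^{x^2/2}h(T+x\sqrt T)/h(T)$. By (11) it converges along a subsequence, and then so does its logarithmic derivative. The first limit now follows from (9). We have $d_j=O(T^{-1/2})$ for $|j-T|\le R(T)\sqrt T/2$, and the other terms of (8) contribute $o(T^{-1/2})$. The second limit then follows from the central limit theorem. $\square$

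### Three analytic tools

*A test for gaps.* The characteristic function of $\sigma_z$ is $\bar\chi(\omega)h(z+i\omega\sqrt z)/h(z)$, where

$$\bar\chi(\omega)=(sz)^{-i\omega\sqrt z}\,\bar W(z+i\omega\sqrt z)/\bar W(z).$$

The product formula bounds $|\bar\chi|$ by $C/(1+\omega^2)$, so $\bar\chi\to e^{-\omega^2/2}$ in $L^1$ as $z\to\infty$. We claim that, as $z,\Omega\to\infty$,

$$\int_{-\Omega}^{\Omega}|\bar\chi(\omega)|\,\Big|\frac{h(z+i\omega\sqrt z)}{h(z)}-1\Big|\,d\omega\to0\ \Longrightarrow\ \operatorname{dist}(sz,S)\le(\pi+o(1))\frac{s\sqrt z}{\Omega}.\tag{12}$$

To see this, use the classical band-limited test function

$$k(u)=(L^2-u^2)\frac{\cos^2(u/2)}{(\pi^2-u^2)^2},\qquad L>\pi.$$

Its Fourier transform is supported in $[-1,1]$. Its integral is positive, since it is zero when $L=\pi$. Parseval's formula gives $\Omega\int k(\Omega\xi)d\sigma_z\to\phi(0)\int k>0$. As $k\le0$ outside $[-L,L]$, the measure $\sigma_z$ charges $[-L/\Omega,L/\Omega]$, which proves (12).

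*Subharmonic limits.* Let $F_n$ be analytic and $\lambda_n\to\infty$, with $\lambda_n^{-1}\log|F_n|$ locally bounded above. A subsequence either tends locally uniformly to $-\infty$, or converges in $L^1_{\rm loc}$ to a subharmonic function $v$. A continuous upper bound for $v$ then holds for the subsequence, up to $o(1)$, on compact sets ((*10*), Theorem 4.1.9). We only seek upper bounds, so the first alternative is harmless.

Suppose that the gaps between multiple real zeros of $F_n$ are at most $(2\pi+o(1))/(\lambda_n\omega(x))$, with $\omega$ positive and affine. Comparing Laplacians shows that $v-\omega(x)|y|$ is subharmonic. We will combine this with the Phragmén-Lindelöf principle. It applies to subharmonic functions of quadratic growth in strips and in sectors of opening less than $\pi/2$, and to those of linear growth in sectors of opening less than $\pi$.

*Oscillating sums.* Let $f$ be analytic on and inside a contour whose distance from the integers is bounded below. For $|\theta|\le\pi$, integration against $e^{i\theta z}/(e^{\pm2\pi iz}-1)$, with the sign of $\theta$, gives

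$$\Big|\sum_{j\text{ inside}}f(j)e^{ij\theta}\Big|\le C\oint|f(z)|\,e^{-|\theta\operatorname{Im}z|}\,|dz|.\tag{13}$$

### Discrepancy and the spacing of atoms

Consider sequences $J,a\to\infty$ with $a^2=o(J)$, and a constant $0\le b<1$. In this subsection we use the coordinates

$$z=J+a\sqrt J\,(x+iy),\qquad w=1+bx,\qquad\beta=\sqrt{1-b^2}.$$

All estimates are locally uniform in $\{w>0\}$. We write $F\preceq V$ for $|F|\le e^{a^2(V+o(1))}$. Say that $(J,a)$ has *profile* $b$ if:

(i) $R(j)\to\infty$ and $a_j\ge a(w-o(1))$ at the integers $z=j$;

(ii) either $a^2/\log J\to\infty$, or $R(J)^2/(a^2+\log J)\to\infty$.

**Lemma 2.** *Let $(J,a)$ have profile $b$, and put $V=\frac12y^2-\frac12(w-\beta|y|)^2$. Then $d$ is analytic, with $\sqrt J\,d\preceq V$, on compact subsets of $\{|y|<w/2\}$. For real $z$, the gaps of $S$ near $sz$ are at most $(2\pi+o(1))\,s\beta\sqrt J/(aw)$.*

*Proof.* By (9) and (11), $|\Delta(j)|\le|d_j|+s_1|\Delta(j+1)|$ for a fixed $s_1<1$. Iterating this $Ca^2=o(a\sqrt J)$ times, with $C$ large, gives $\sqrt J\Delta(j)\preceq-w^2/2$.

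Normalize $h(J)=1$. Summing shows that $h\to1$ on the real axis, so $h\preceq y^2/2$ by (10). It also shows that

$$h(j)-h(j_0)\preceq-w(x)^2/2+O(\rho)$$

for integers $j,j_0$ whose coordinates are within a small $\rho$ of $x$.

Interpolate $h-h(j_0)$ at $n=\lceil\rho a^2\rceil$ consecutive integers. Between the nodes, the absolute values of the Lagrange polynomials sum to at most $2^n$. Cauchy's estimate bounds the remainder by $e^{O(a^2)}(Cn/(a\sqrt J))^n$, which is smaller than every power of $e^{-a^2}$. So the last display holds at real points too. The two-constants theorem extends it to $|y|\le1/a$. Apply Cauchy's estimate on discs of radius $\sqrt J$ and let $\rho\to0$. We find that $F=\sqrt J\,h'$ satisfies $F\preceq-w^2/2$ on the real axis, and $F\preceq y^2/2$ everywhere.

The function $V$ is harmonic in $0<y<w/\beta$, which is a strip or a sector of opening $\arcsin b<\pi/2$. The subharmonic function $a^{-2}\log|F|-V$ is at most $o(1)$ on its two sides, and at most $w^2/2+o(1)$ inside. The maximum principle on long truncations, as in the proof of Phragmén-Lindelöf, gives $F\preceq V$ for $|y|\le w/\beta$. Since $V$ increases with $|y|$, vertical integration gives

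$$h(z)-h(\operatorname{Re}z)\preceq V.$$

For $|y|<w/2$ we have $V<0$, so $h\to1$ there, and (9) gives the bound on $d$.

Finally, $\bar\chi(ay)\preceq-y^2/2$ by Stirling's formula. At $\omega=ay$, the integrand in (12) is therefore $\preceq-(w-\beta|y|)^2/2$. So (12) applies with $\Omega=(1-\epsilon)aw/\beta$ for every $\epsilon>0$. $\square$

The next lemma goes in the opposite direction. The factor $s\beta<1$ in Lemma 2 is what will let us satisfy its hypothesis.

**Lemma 3.** *Let $(J,a)$ have profile $b$, with $J$ an integer. Suppose that, for some $\tau>1$, the gaps of $S$ near real $z$ are at most $(2\pi+o(1))\sqrt J/(\tau aw)$. Then $\liminf a_J/a>1$.*

*Proof.* Put $\kappa=(1+b^2)/2$. Let $t$ be real with bounded coordinate $x'$, and let $E$ be a closed set of coordinates. Poisson tail bounds give

$$\sum_{j:\,x\in E}\sqrt J\,|d_j|\,P_t(j)\preceq\sup_{x\in E}\big[-\tfrac12w_+^2-\tfrac12(x-x')^2\big].\tag{14}$$

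Here (i) controls compact subsets of $\{w>0\}$. By (ii), the remaining terms have $\sqrt J|d_j|\le e^{o(a^2)}$, apart from a negligible tail. For complex $t$ we have $|P_t(j)|=e^{|t|-\operatorname{Re}t}P_{|t|}(j)$. Hence (8) and (14) give

$$\sqrt J\,D\preceq\Psi:=\frac{y^2}2-\frac{w^2}{4\kappa}.$$

We first improve this using the zeros. Let $v$ be a subharmonic limit of $a^{-2}\log|\sqrt JD|$, and choose $1<\gamma<\tau$ with $b\gamma<1$. The function

$$\tilde v=v-\tau w|y|+(w^2-b^2y^2)/(4\kappa)$$

is subharmonic, and $v\le\Psi$ is equivalent to

$$\tilde v\le(w^2-b^2y^2)\,p(|y|/w),\qquad p(u)=\frac{u^2/(4\kappa)-\tau u}{1-b^2u^2}.$$

Since $w^2-b^2y^2$ is harmonic, Phragmén-Lindelöf gives $\tilde v\le(w^2-b^2y^2)p(\gamma)$ in $|y|<\gamma w$. The function $p$ is strictly decreasing on $[0,\gamma]$. So on each compact subset of this region, $\sqrt JD\preceq\Psi-\epsilon$ for some $\epsilon>0$.

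Now put

$$T=J+ba\sqrt J,\qquad f(z)=\sqrt J\,d(z)\frac{e^{-T}T^z}{\Gamma(z+1)},\qquad\Sigma(\theta)=\sum_j\sqrt J\,d_jP_T(j)e^{ij\theta}.$$

We claim that, for some $\epsilon>0$,

$$\sup_\theta|\Sigma(\theta)|\le e^{-a^2(\kappa+\epsilon)}.\tag{15}$$

Write $\theta=\omega a/\sqrt J\in[-\pi,\pi]$ and fix $1<\omega_0<\gamma$.

If $|\omega|\le\omega_0$, then by (8), $\Sigma(\theta)$ equals $\sqrt Je^{t-T}D(t)$ at $t=Te^{i\theta}$, up to a negligible error. This point has coordinate $b+i\omega+o(1)$, where $\Psi=\omega^2/2-\kappa+o(1)$. Also $e^{t-T}\preceq-\omega^2/2$. The improved bound on $D$ gives (15) in this range.

If $|\omega|\ge\omega_0$, split the sum at $|x|=\rho$, for a small $\rho$. By (14), the outer part is $\preceq-\kappa(1+\rho^2)$. Lemma 2 and Stirling's formula give

$$\sqrt Jf\preceq-\kappa(1+x^2)+\beta w|y|+\kappa y^2.$$

Apply (13) to the inner part on the square $|x|,|y|\le\rho$, with its vertical sides moved to half-integers. For small $\rho$, the resulting exponent is at most $-\kappa(1+x^2)-(\omega_0-1)|y|/2$. This is strictly below $-\kappa$ on the whole contour, which proves (15).

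Finally, average the values $f(J+i)$, $|i|<n$, with triangular weights, where $n=\lceil\sqrt Je^{-\epsilon a^2/2}\rceil$. By positivity of the Fejér kernel, this average has modulus at most $\sup|\Sigma|/n$. By Cauchy's estimate, it differs from $f(J)$ by at most $(n-1)J^{-1}e^{-a^2(\kappa-o(1))}$. Hence $\sqrt Jf(J)\preceq-\kappa-\epsilon/2$. Since $\sqrt JP_T(J)=e^{-a^2(b^2/2+o(1))}$, we obtain $\sqrt Jd_J\preceq-(1+\epsilon)/2$. $\square$

We draw two consequences. The first is that a discrepancy persists to the next scale.

**Lemma 4.** *There are $a_*,K,\epsilon_0>0$ with the following property. If $R(J)\ge\log J$, $a_*\le a\le\epsilon_0R(J)$ and $a_J\le a$, then $a_{J'}\le a$ for some integer $J'$ with $|\sqrt{J'}-\sqrt{J/s}|\le Ka$.*

*Proof.* Otherwise take counterexamples with $a_*,K,1/\epsilon_0\to\infty$. Then $(J/s,a)$ has profile $0$. By Lemma 2, the gaps of $S$ within $2La\sqrt J$ of $J$ are at most $(2\pi+o(1))\sqrt{sJ}/a$, provided that $L\to\infty$ slowly enough. We may also assume that $La=o(R(J))$.

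Let $\tilde J$ minimize $a_j+|j-J|/(L\sqrt J)$, and put $\tilde a=a_{\tilde J}$. Then

$$\tilde a\le a,\qquad|\tilde J-J|\le La\sqrt J,\qquad a_j\ge\tilde a-|j-\tilde J|/(L\sqrt J).$$

The gaps near $\tilde J$ are $o(\sqrt J)$, so every limit in Lemma 1 at $\tilde J$ has $\delta*\phi\equiv0$, and hence $\delta\equiv0$. Thus $\tilde a\to\infty$, and $(\tilde J,\tilde a)$ has profile $0$. Lemma 3, with $\tau=s^{-1/2}$, contradicts $a_{\tilde J}=\tilde a$. $\square$

The second consequence is that the discrepancy cannot decay at a Gaussian rate away from a point where $D$ is not small.

**Lemma 5.** *There is no sequence $T,u\to\infty$ with $u^2=o(T)$ which satisfies all of the following for some $b\in(0,\infty]$.*

1. *For $T'\in\{T,T/s\}$ and $j=T'+vu\sqrt{T'}$, we have $R(j)\to\infty$ and $\liminf a_j/(vu)\ge b$, locally uniformly in $v>0$.*
2. *If $b<1$, then $a_J/u\to b$ for some integers $J=T+(1+o(1))u\sqrt T$.*
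3. *Either $u^2/\log T\to\infty$, or $R(T)^2/(u^2+\log T)\to\infty$.*
4. *$\sqrt TD(t)$ is bounded away from zero at some real $t=T+O(u\sqrt T)$.*

*Proof.* Let $0<b'<1$ with $b'\le b$. Put $a=b'u$, and take $J=T+(1+o(1))u\sqrt T$. Both $(J,a)$ and $(J/s,a/\sqrt s)$ have profile $b'$. Lemma 2, applied to the second pair, gives the gap hypothesis of Lemma 3 for the first, with $\tau=1/(s\sqrt{1-b'^2})$. If $b<1$, the choice $b'=b$ contradicts condition 2.

If $b\ge1$, the same gap bound gives $D$ at least $(\tau b'/(2\pi)-o(1))u^2$ zeros in $[T+u\sqrt T,T+2u\sqrt T]$. By (8), (11) and condition 3, $\sqrt T|D|\le e^{O(u^2)}$ on discs of radius $O(u\sqrt T)$ about $T$. Jensen's formula, centered at the point in condition 4, allows only $O(u^2)$ zeros, with a constant independent of $b'$. Letting $b'\to1$ gives a contradiction. $\square$

### Counting zeros

Given $x_*>0$, write $T_k=x_*/s^k$. Call $x_*$ *rough* if $a_{J_k}$ stays bounded for some integers $J_k=T_k+O(\sqrt{T_k})$.

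Lemma 4 produces rough points. Put $K_1=K/(1-\sqrt s)$, and decrease $\epsilon_0$ so that $K\epsilon_0\le s^{-1/2}-s^{-1/4}$ and $K_1\epsilon_0<1$. Then $R(J')\ge s^{-1/4}R(J)$, which is at least $\log J'$ once $a_*$ is large enough. So the lemma can be iterated. It yields integers $J_0=J,J_1,\dots$ with

$$a_{J_k}\le a,\qquad|\sqrt{J_{k+1}}-\sqrt{J_k/s}|\le Ka,\qquad|\sqrt{s^kJ_k}-\sqrt J|\le K_1a.\tag{16}$$

The limit of $s^kJ_k$ is rough. It is an interior point of $\Lambda$, because $K_1a<R(J)$.

**Lemma 6.** *No interior point of $\Lambda$ is rough.*

*Proof.* Suppose that $x_*$ is one, so that $R(T_k)\asymp\sqrt{T_k}$. Let $\mathsf A(u)$ be the lower limit of $a_j$ as $k\to\infty$ and $(j-T_k)/\sqrt{T_k}\to u$. Put $b=\liminf_{u\to\infty}\mathsf A(u)/u$.

If $b>0$, choose $u\to\infty$ attaining this lower limit, and take $T=T_k$ with $k$ growing fast enough. Conditions 1–3 of Lemma 5 then hold. Condition 4 holds by Lemma 1, since roughness prevents any limit $\delta$ from vanishing identically. Hence $b=0$.

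We can therefore fix $u$ with $\mathsf A(u)<a:=u/(8K_1)$ and $a\ge a_*$. For infinitely many $k$, we may start (16) at an integer $T_k+(u+o(1))\sqrt{T_k}$. Pass to a subsequence of these $k$ along which, for every $l\ge0$, Lemma 1 at $T_{k+l}$ gives limits $\sigma^l$ and $\delta_l$. By roughness and (16), $|\delta_l|$ is bounded below, uniformly in $l$, at points $p_l$ and $q_l$ with

$$p_l=O(1),\qquad q_l\asymp s^{-l/2},\qquad q_{l+1}=q_l/\sqrt s+O(1).$$

Let $Z_l$ be the set of real zeros of $\delta_l*\phi\ge0$, and let $n_l=\#(Z_l\cap[0,q_l])$. Since $D$ vanishes on $S$, we have

$$\operatorname{supp}\sigma^{l}\subset Z_{l-1}/\sqrt s.\tag{17}$$

By (7), the gaps of $Z_l$ are uniformly bounded, so $n_l$ grows exponentially. We will contradict this by proving that $n_l\le n_{l-1}+O(l^2)$.

Drop the index $l$ from $\sigma,\delta,H$. By compactness of $\mathcal F$, the function $\delta*\phi$ is uniformly bounded below at some points within distance one of $p_l$ and $q_l$. We also have $|(\delta*\phi)(x+iy)|\le Be^{y^2/2}$ and $|H(x+iy)|\le H(x)e^{y^2/2}$. Jensen's formula, applied to $\delta*\phi$ and $H'$, shows that each has $O(l^2)$ real zeros within $O(l)$ of $0$ or $q_l$.

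We use a two-sided form of Laguerre's device for localizing the rule of signs. The rule states that a Laplace transform has no more real zeros, counted with multiplicity, than its integrand has sign changes ((*11*), Part V). Define signed measures in either of two ways:

$$\mathfrak m_x(d\xi)=e^{x\xi}\delta(\xi)\phi(\xi)\,d\xi\qquad\text{or}\qquad\mathfrak m_x(d\xi)=(\xi-x)e^{x\xi}\sigma(d\xi).$$

Their total masses are $e^{x^2/2}(\delta*\phi)(x)$ and $e^{x^2/2}H(x)\delta(x)$, respectively. In the first case let $p<q$ be the two points just found. In the second let them be $p_l$ and $q_l$. Put

$$k(\xi)=e^{-q\xi}\,\mathfrak m_q((-\infty,\xi])+e^{-p\xi}\,\mathfrak m_p((\xi,\infty)).$$

In both cases, direct integration gives

$$\int e^{x\xi}k(\xi)\,d\xi=\frac{(q-p)\,\mathfrak m_x(\mathbb R)}{(x-p)(q-x)}\qquad(p<x<q).$$

After normalization, the measures $e^{q\xi}\phi(\xi)d\xi$ and $e^{q\xi}\sigma(d\xi)$ have uniformly sub-Gaussian tails about $q$. For the latter, the moment generating function of $\xi-q$ is at most $e^{\theta^2/2+B|\theta|}$. Consequently

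$$e^{q\xi}k(\xi)=\mathfrak m_q(\mathbb R)\big(1+O(qe^{-l^2/3})\big)\qquad(\xi\ge q+l).$$

The analogous estimate holds for $\xi\le p-l$. So for large $l$, all sign changes of $k$ lie in $[p-l,q+l]$.

In the first case, $(e^{q\xi}k)'=(q-p)e^{(q-p)\xi}\mathfrak m_p((\xi,\infty))$. Two applications of Rolle's theorem show that $k$ has at most two more sign changes than $\delta$ has zeros in that interval. The points of $Z_l$ are multiple zeros, so

$$2n_l\le\#\{x\in[0,q_l]:\delta(x)=0\}+O(l^2).$$

In the second case, $k$ is a combination of two exponentials between consecutive atoms of $\sigma$. It changes sign at most once in each such gap and once at each atom. Using (17), we get

$$\#\{x\in[0,q_l]:\delta(x)=0\}\le2\,\#\big(\operatorname{supp}\sigma\cap[p_l-l,q_l+l]\big)+O(l^2)\le2n_{l-1}+O(l^2).$$

Thus $n_l\le n_{l-1}+O(l^2)$, as required. $\square$

### Proof of Proposition 4

Suppose that $\Lambda$ has nonempty interior. By (16) and Lemma 6,

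$$a_J>\epsilon_0R(J)\quad\text{for all large }J\text{ with }R(J)\ge\log J.\tag{18}$$

*First suppose that $\Lambda\ne(0,\infty)$.* By scale invariance, a component of its interior has a left endpoint $x_*>0$. Let $\mathsf A(\rho)$ be the lower limit of $a_j/\sqrt{T_k}$ as $k\to\infty$ and $j/T_k\to1+\rho$. By (18),

$$b:=\liminf_{\rho\downarrow0}\mathsf A(\rho)/\rho\ge\epsilon_0/2.$$

Choose $\rho\to0$ attaining this lower limit. Take $T=T_k$ and $u=\rho\sqrt T$, with $k$ growing fast enough. Conditions 1–3 of Lemma 5 then hold. There are points $x\notin\Lambda$ arbitrarily close to $x_*$, and for each of them (5) gives

$$D(x/s^k)\to\ell(s)-\ell(s\lceil x\rceil_\Lambda/x)>0,$$

because $x<\lceil x\rceil_\Lambda\le x/s$. So condition 4 holds as well, a contradiction.

*Now suppose that $\Lambda=(0,\infty)$.* Then $R(J)=\sqrt J$, and (18) gives

$$\limsup|d_j|^{1/j}=\cos\vartheta_0\quad\text{for some }0<\vartheta_0\le\pi/2.$$

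Fix $0<\vartheta<\pi/2$ with $\vartheta\le\vartheta_0$. By (9) and (11), $h(j)$ tends to a positive limit, which we normalize to $1$, and $|h(j)-1|\le(\cos\vartheta)^{j+o(j)}$.

We use Cartwright's theorem ((*12*), Chapter 10). It states that a function which is analytic and $O(e^{Cx+C'|y|})$ in a right half-plane, with $C'<\pi$, and is bounded at the integers, is bounded on the real half-line. By (10), it extends our exponential bound on $h-1$ to the real axis.

On the ray $\arg z=\theta$, Stirling's formula shows that the logarithm of the Gamma ratio in (10) is $x\log\cos\theta+\theta y+o(x)$. Phragmén-Lindelöf between the rays $0$ and $\pm\vartheta$ therefore gives

$$\log|h(z)-1|\le x\log\cos\vartheta+\vartheta|y|+o(x)\qquad(z=x+iy,\ |\arg z|\le\vartheta).\tag{19}$$

For $y=x\tan\theta\ge0$, the function $\theta'\mapsto x\log\cos\theta'+\theta'y$ has a strict maximum at $\theta'=\theta$. So at the real point $x$, the integrand in (12) is exponentially small for $|\omega|\le(1-\epsilon)\sqrt x\tan\vartheta$. The gaps of $S$ are thus at most $2\pi/\tau+o(1)$, where $\tau=s^{-1}\tan\vartheta$.

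If $\vartheta_0=\pi/2$, the gaps tend to zero. But $D\not\equiv0$ has exponential type in $\operatorname{Re}t\ge1$, so Carleman's formula (*12*) gives $\sum_{t\in S,\,t\le T}1/t=O(\log T)$. This is a contradiction.

We may therefore take $\vartheta=\vartheta_0<\pi/2$. The entire function $G(t)=\sum_jd_jt^j/j!$ then has exponential type exactly $\cos\vartheta>0$. We show that it grows at a strictly smaller rate in every direction.

Let $v$ be a subharmonic limit of $T^{-1}\log|e^{T\zeta}D(T\zeta)|$ as $T\to\infty$, for $\zeta=x+iy$ in the right half-plane. By (8), $v\le|\zeta|\cos\vartheta$. The function $v-\tau|y|$ is subharmonic, and

$$v-\tau|y|\le x\,p(|\arg\zeta|),\qquad p(\theta)=\cos\vartheta\sec\theta-\tau\tan\theta.$$

Since $\tau>\cos\vartheta\sin\vartheta$, the function $p$ is strictly decreasing on $[0,\theta_2]$ for some $\theta_2\in(\vartheta,\pi/2)$. Phragmén-Lindelöf gives $v-\tau|y|\le x\,p(\theta_2)$ for $|\arg\zeta|<\theta_2$. Fix $\theta_1\in(\vartheta,\theta_2)$. By (8), $G$ has type less than $\cos\vartheta$ in the sector $|\arg t|\le\theta_1$.

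For $t=Te^{i\theta}$ with $\theta_1\le|\theta|\le\pi$, apply (13) to $d(z)T^z/\Gamma(z+1)$ on the rays $y=\pm\epsilon(x-x_0)$. Here $\epsilon$ is small and $x_0$ is a large half-integer; the terms $j<x_0$ contribute only a polynomial. Between these rays, $d$ is analytic and obeys the bound in (19). The integrand is at most

$$\frac{(T\cos\vartheta)^x}{\Gamma(x+1)}\exp\big(-(\theta_1-\vartheta)\epsilon x+\epsilon^2x/2+o(x)\big).$$

For small $\epsilon$, its integral grows in $T$ at an exponential rate less than $\cos\vartheta$. Thus $G$ has type less than $\cos\vartheta$, a contradiction. So $\Lambda$ is nowhere dense.

Finally, (3) and (6) give $\liminf g_j/j=s$, while (5) gives subsequential limits greater than $s$. If $g_{j+1}/g_j\to1$, then (4) would put a point of $S$ within $o(t)$ of every large $t$, forcing $\Lambda=(0,\infty)$. $\square$

## Discussion

At every finite $c$, the optimal rule gives asymptotically equal weights to some counts which differ by a fixed factor. At infinitely many other counts, one more observation multiplies the weight by a factor bounded away from one. The period of this pattern is set by the multiplier $\mu$ through $s-1-\log s=\mu$. Since the staircase appears for both criteria, it is not caused by slack in the variational bound.

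These statements take $N\to\infty$ first and $j\to\infty$ second. We have not bounded the count at which steps first become visible, so they are consistent with the nearly linear weights found numerically in (*5*). We have also not quantified the risk saved over a perturbed add-constant rule. It may be small, since large counts are rare under the least-favorable prior.

The main open question is the finer structure of $\Lambda$. We conjecture that it is a finite union of geometric progressions with ratio $1/s$; our proof does not exclude a Cantor set. The zero count in Lemma 6 is carried out only in the Gaussian limit. A version at finite scales, with bounded error, would give the least-favorable prior $O(\log T)$ atoms in $[0,T]$ and settle the question.
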